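\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[toc,page,title]{appendix}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\title{An exact purity condition for hybrid matching models with tame, regular surplus}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study markets in which the surplus depends on the buyer, the seller and the good. Pass showed that the stable matching is unique and pure if the distribution of buyers is absolutely continuous and the surplus is twisted on $z$-trivial splitting sets. We derive the same conclusion from a strictly weaker condition, transversal twist, assuming in addition only a Lipschitz gradient near the points where his condition fails. We then prove a converse. If the data are tame (for instance, polynomial) and a rank condition holds at those points, transversal twist is necessary and sufficient for purity under all absolutely continuous distributions of buyers and all distributions of sellers. Within this class, a finite elimination procedure decides the condition, and whenever it fails some impure equilibrium is real analytic on a ball of buyers. If sellers have fewer characteristics than buyers, the condition also characterizes uniqueness. Examples show that the rank condition cannot be omitted.
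\end{abstract}

\section{Introduction}

This paper concerns the hybrid of transferable utility matching and hedonic pricing formulated by Dupuy, Galichon and Zhao \cite{DGZ} and studied for continuous types by Pass \cite{Pass}. A buyer $x$ and a seller $y$ who agree on a good $z$ produce a surplus $s(x,y,z)$. The distributions of buyers and sellers are given, while that of goods is determined in equilibrium. An equilibrium is \emph{pure} if the type of a buyer determines both her seller and her good.

The main theorem of \cite{Pass} gives purity and uniqueness for every absolutely continuous distribution of buyers and every distribution of sellers, provided $s$ is \emph{twisted on $z$-trivial splitting sets} (TzSS). This means that, for each buyer, different seller-good pairs in which the good is chosen efficiently have different gradients $D_xs$. We ask exactly which surpluses have the property asserted by that theorem.

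Condition (TzSS) descends from the twist condition of optimal transport \cite{CMN,CDP,V} and from the twist on splitting sets of Kim and Pass \cite{KP}. Much of the work on untwisted surpluses either weakens the conclusion or restricts the distributions. Moameni \cite{Mo} allows the gradient to be $m$-to-one and obtains concentration on $m$ graphs. Conditions for uniqueness without purity are given in \cite{CMN,AKM,MR,MoR}. Purity for particular untwisted costs and suitably close marginals is proved in \cite{KW,JK}. Pass and Vargas-Jim\'enez \cite{PV} relax twist on splitting sets when several marginals are absolutely continuous, and remark that a much weaker condition seems unlikely to suffice when only one is. In the opposite direction, McCann and Rifford \cite[Theorem 1.1]{MR} show that on closed manifolds of equal dimension, a $C^2$ cost whose mixed Hessian is somewhere invertible always has an impure optimizer for some marginals.

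Our results leave the conclusion and the class of distributions in \cite{Pass} unchanged. Buyers can randomize only if the graph of the gradient of their payoff stays, over a set of positive measure, inside the set where (TzSS) fails. Tangent planes to this graph are given by symmetric matrices, which stability bounds from below. We call a surplus \emph{transversally twisted} when such planes must leave the set of failure. Under a mild smoothness hypothesis, which is vacuous when (TzSS) holds, this implies purity and uniqueness (Theorem \ref{thm:suff}).

Our main result, Theorem \ref{thm:main}, is that transversal twist is also necessary for surpluses which are tame and regular. Tameness covers polynomials and the usual expressions in powers, exponentials and logarithms. Regularity is an infinitesimal form of (TzSS), corresponding to the non-degeneracy assumed in \cite{CMP}. No genericity is assumed. The main difficulty is that payoffs have little smoothness, and the buyers who randomize may form a Cantor set. We show that in this class a rough impure equilibrium always forces the existence of a locally analytic one, and that for rational polynomial data the question is algorithmically decidable. The gain over (TzSS) is largest when sellers have fewer characteristics than buyers. There (TzSS) can fail at every buyer while every equilibrium is pure, and our condition characterizes uniqueness too.

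Several ingredients are classical. The symplectic and second order constraints on optimal plans appear in Kim and McCann \cite{KM}. Lemma \ref{lem:tangent} is the density point argument used for tangency sets of non-integrable distributions; see Balogh \cite{Ba}. Our elimination procedure is modelled on the Dirac--Bergmann constraint algorithm \cite{GNH}. We also use Jacobi's method for first order equations in involution and Ore's common multiple property \cite{Ore}. The step particular to our problem is to preserve the stability inequalities, which may be degenerate, during the integration.

Section 2 recalls the model. Section 3 gives the sufficient condition, and Section 4 its converse. Section 5 contains examples and Section 6 concludes. The longer arguments are collected in an appendix.

\section{The model and basic properties}

Let $X\subset\R^n$ be the closure of a nonempty bounded open set. We write $X^0$ for the interior of $X$ and assume that $X\setminus X^0$ is Lebesgue null. Let $Y\subset\R^{n_y}$ and $Z\subset\R^{n_z}$ be nonempty and compact. The surplus $s:X\times Y\times Z\to\R$ is Lipschitz, and is differentiable in $x$ on $X^0$. The \emph{reduced surplus} is
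$$\bar s(x,y)=\max_{z\in Z}s(x,y,z).$$
We call $w=(y,z)$ an \emph{option}, and say that it is \emph{efficient} for $x$ if $s(x,w)=\bar s(x,y)$. Submanifolds are embedded and of pure dimension, and analytic means real analytic.

Given probability measures $\mu$ on $X$ and $\nu$ on $Y$, a \emph{matching} is a probability measure $\gamma$ on $X\times Y\times Z$ with first two marginals $\mu$ and $\nu$. It is \emph{stable} if there are payoffs $U,V$ with $U(x)+V(y)\geq s(x,y,z)$ everywhere and equality $\gamma$ almost everywhere. It is \emph{pure} if it is concentrated on a graph over $X$.

We use the following consequences of Kantorovich duality; see \cite[Theorem 2.2 and Lemma A.1]{Pass}, whose proofs apply to arbitrary compact sets. Stable matchings exist, and they are exactly the maximizers of $\int s\,d\gamma$. For given $\mu,\nu$, a single pair of continuous payoffs serves for all of them, and we may take
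\begin{equation}\label{eq:payoff}
U(x)=\max_{(y,z)\in Y\times Z}\,[s(x,y,z)-V(y)].
\end{equation}
Let $S_x$ be the set of maximizers in \eqref{eq:payoff}. Its elements are efficient for $x$, and every stable matching is concentrated on $\{(x,w):w\in S_x\}$.

\begin{definition}\textbf{(Violations)}
A \emph{violation} is a triple $(x,w_0,w_1)$ in which $x\in X^0$, the options $w_0\neq w_1$ are efficient for $x$, and $D_xs(x,w_0)=D_xs(x,w_1)$.
\end{definition}

The $z$-trivial splitting sets at $x$ are the sets of efficient options \cite[Remark 4.6]{Pass}. Thus, for interior buyers, (TzSS) says that there are no violations. We make the following standing assumption.
\begin{itemize}
\item[(S)] If $(x,w_0,w_1)$ is a violation, then near each $(x,w_i)$ the gradient $D_xs$ is Lipschitz in the buyer's type, uniformly in the option.
\end{itemize}
It holds whenever $s$ is $C^2$, and it is vacuous under (TzSS).

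\section{A weaker condition for purity and uniqueness}

In the next definition, $p$ and $H$ stand for a possible gradient and Hessian of the buyers' payoff.

\begin{definition}\textbf{(Ties)}\label{def:tie}
Let $x\in X^0$ and $p\in\R^n$, and let $H$ be a symmetric $n\times n$ matrix. The triple $(x,p,H)$ \emph{supports} the option $(y,z)$ if this option is efficient for $x$ and
\begin{equation}\label{eq:support}
\bar s(x+h,y)\leq \bar s(x,y)+p\cdot h+\tfrac12h^THh+o(|h|^2)\qquad\text{as }h\to0.
\end{equation}
It is a \emph{tie} if it supports two distinct options.
\end{definition}

Write $\Lambda(H)=\{(v,Hv):v\in\R^n\}$. A tie $(x,p,H)$ \emph{leaves} a $C^1$ submanifold $N\subset\R^n\times\R^n$ if $(x,p)\in N$ and $\Lambda(H)\not\subset T_{(x,p)}N$.

\begin{definition}\textbf{(Transversal twist)}
The surplus is \emph{transversally twisted} if there is a countable family of $C^1$ submanifolds of $\R^n\times\R^n$ such that every tie leaves at least one of them.
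\end{definition}

If $(x,p,H)$ supports $w=(y,z)$, then $D_xs(x,w)=p$, because $s(\cdot,w)\leq\bar s(\cdot,y)$ with equality at $x$. Every tie therefore produces a violation. Under (TzSS) there are no ties, and the empty family will do. Hence the following result contains \cite[Theorem 4.9 and Corollary 4.10]{Pass}.

\begin{theorem}\label{thm:suff}
Suppose that $s$ satisfies (S) and is transversally twisted, and that $\mu$ is absolutely continuous. Then for every $\nu$ the stable matching is unique and pure.
\end{theorem}

The proof is in the appendix. One natural choice of submanifolds gives a test which can be applied by hand.

\begin{corollary}\label{cor:pointwise}
Suppose that $\bar s$ extends to a $C^2$ function near $X\times Y$, with $D^2_{xy}\bar s$ of rank $n_y$. At a violation with sellers $y_0,y_1$, put
$$P_i=\ker D^2_{yx}\bar s(x,y_i)\subset\R^n,\qquad B=D^2_{xx}\bar s(x,y_1)-D^2_{xx}\bar s(x,y_0).$$
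Then $s$ is transversally twisted, provided no violation satisfies
\begin{equation}\label{eq:three}
v_0^TBv_0\leq0,\quad v_1^TBv_1\geq0,\quad v_0^TBv_1=0\qquad\text{for all }v_0\in P_0,\ v_1\in P_1.
\end{equation}
\end{corollary}

\begin{proof}
The map $(x,y)\mapsto(x,D_x\bar s(x,y))$ is a $C^1$ immersion. Cover $X\times Y$ by countably many open sets on which it is an embedding, and take their images as the family. Suppose a tie $(x,p,H)$ with sellers $y_0,y_1$ leaves none of them. By \eqref{eq:support}, $A_i=H-D^2_{xx}\bar s(x,y_i)\geq0$. Tangency says that the range of $A_i$ lies in the range of $D^2_{xy}\bar s(x,y_i)$, which is $P_i^\perp$. As $A_i$ is symmetric, it vanishes on $P_i$. Then $B=A_0-A_1$ satisfies \eqref{eq:three}, a contradiction.
\end{proof}

This test is not necessary for purity; see Example \ref{ex:poly}.

\section{Necessity of the condition}

\subsection{Tame and regular surpluses}

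We call a set or a map \emph{tame} if it is definable in the o-minimal structure $\R_{\mathrm{an},\exp}$. This class contains the semialgebraic sets and maps, $\exp$ and $\log$, and the restriction to a compact semialgebraic set of any function analytic near that set. It is closed under composition and piecewise definition. We need the following facts \cite{vdD,DM}.
\begin{enumerate}
\item[(T1)] A set defined from tame sets by Boolean operations and quantifiers over real variables is tame.
\item[(T2)] A tame family of nonempty sets has a tame selection.
\item[(T3)] The domain of a tame map is a finite union of analytic submanifolds, on each of which the map is analytic. The largest of their dimensions is the dimension of the domain.
\item[(T4)] Let $M\neq\emptyset$ be tame, and let $M^{\rm reg}$ be the set of points of $M$ near which $M$ is a $C^1$ submanifold of dimension $\dim M$. Then $M^{\rm reg}$ and its tangent bundle are tame, and $\dim(M\setminus M^{\rm reg})<\dim M$.
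\end{enumerate}
We set $\dim\emptyset=-\infty$.

\begin{definition}\textbf{(Regularity)}
The reduced surplus is \emph{regular at} $(x,y)$ if, near this point, it is the maximum of finitely many $C^2$ functions $c_j$, defined on an open subset of $\R^n\times\R^{n_y}$, with each $D^2_{xy}c_j$ of rank $n_y$. We call $s$ \emph{regular} if $\bar s$ is regular at $(x,y_0)$ and $(x,y_1)$ for every violation $(x,(y_0,z_0),(y_1,z_1))$.
\end{definition}

\begin{remark}
Let $s$ be $C^2$ near $X\times Y\times Z$. Then $\bar s$ is regular at $(x,y)$ if every maximizer of $s(x,y,\cdot)$ is an interior point of $Z$ at which $D^2_{zz}s$ is invertible and
$$D^2_{xy}s-D^2_{xz}s\,[D^2_{zz}s]^{-1}D^2_{zy}s$$
has rank $n_y$. Indeed, the maximizers are then finite in number. The implicit function theorem continues them to branches $z_j(x,y)$ of critical points, and these contain all maximizers for nearby pairs. The functions $c_j=s(x,y,z_j(x,y))$ are $C^2$ by the envelope formula, and their mixed Hessians are given by the displayed matrix. In particular, regularity allows several efficient goods and a non-differentiable $\bar s$.
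\end{remark}

\subsection{An exact criterion}

Assume that $X,Y,Z$ and $s$ are tame. By (T1), so is the set of ties. For a tame set $M\subset X^0\times\R^n$, define the tame set
$$M^+=\{(x,p)\in M^{\rm reg}:\ \Lambda(H)\subset T_{(x,p)}M\text{ for some tie }(x,p,H)\}.$$

\begin{definition}\textbf{(Elimination test)}
Start from $M_0=X^0\times\R^n$. Given $M_j$:
\begin{enumerate}
\item if $\dim M_j<n$, stop; the surplus \emph{passes};
\item otherwise, if $\dim M_j^+=\dim M_j$, stop; the surplus \emph{fails};
\item otherwise, continue with $M_{j+1}=M_j^+\cup(M_j\setminus M_j^{\rm reg})$.
\end{enumerate}
\end{definition}

By (T4) the dimension drops in each round, so at most $n+1$ of the sets $M_j^+$ are computed. We will show that failure corresponds to an impure equilibrium of the simplest kind.

\begin{definition}\textbf{(Analytic splits)}\label{def:split}
An \emph{analytic split} consists of an open ball $\Omega\subset X^0$, an analytic function $U$ on $\Omega$, and analytic maps $w_i=(F_i,G_i):\Omega\to Y\times Z$, $i=0,1$, with the following property. For each $x\in\Omega$, the options $w_0(x),w_1(x)$ are distinct and efficient for $x$, and $x$ minimizes each of the functions $U-\bar s(\cdot,F_i(x))$ over $\Omega$.
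\end{definition}

\begin{theorem}\label{thm:main}
Let $X,Y,Z$ and $s$ be tame, and let $s$ be regular and satisfy (S). The following are equivalent.
\begin{enumerate}
\item[(a)] The surplus is transversally twisted.
\item[(b)] For every absolutely continuous $\mu$ and every $\nu$, the stable matching is unique and pure.
\item[(c)] For $\mu$ uniform on $X$ and every $\nu$, all stable matchings are pure.
\item[(d)] There is no analytic split.
\item[(e)] The surplus passes the elimination test.
\end{enumerate}
If $n_y<n$, they are also equivalent to:
\begin{enumerate}
\item[(f)] For $\mu$ uniform on $X$ and every $\nu$, the stable matching is unique.
\end{enumerate}
\end{theorem}

In the appendix we prove (e)$\Rightarrow$(a)$\Rightarrow$(b)$\Rightarrow$(c)$\Rightarrow$(d)$\Rightarrow$(e), and (f)$\Rightarrow$(d) when $n_y<n$. Regularity is used only in (d)$\Rightarrow$(e). There, failure of the test provides a manifold with a tangent tie at each point. These ties need not be the derivatives of any one function, and the inequalities they satisfy need not be strict. We raise $H$ at one point until the only null directions left are those forced by the manifold. Such directions remain null for every nearby solution, and this preserves the inequalities.

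\begin{corollary}
There is an algorithm which decides (b) for all data that satisfy the hypotheses of Theorem \ref{thm:main} and are semialgebraic with rational coefficients. In a semialgebraic family of data satisfying those hypotheses, the set of parameters for which (b) holds is semialgebraic.
\end{corollary}

\begin{proof}
A point lies in $M^{\rm reg}$ exactly when $M$ is locally a $C^1$ graph over an open subset of a coordinate plane of dimension $\dim M$. Also, $\dim M\geq d$ exactly when some projection of $M$ to $d$ coordinates has interior. These statements, tangency and \eqref{eq:support} are first order formulas over the real field. As the number of rounds is bounded, so is (e). Both claims follow from Tarski--Seidenberg quantifier elimination \cite{BPR}.
\end{proof}

\subsection{The rank condition}

Purity itself requires the mixed Hessian to have rank $n_y$ at most points.

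\begin{proposition}\label{prop:rank}
Let the data be tame. Suppose $X\times Y$ contains a nonempty open subset of $\R^n\times\R^{n_y}$ on which $\bar s$ is $C^2$ and $D^2_{xy}\bar s$ has rank less than $n_y$. Then there is an analytic split. Consequently (a)--(e) all fail, and so does (f) if $n_y<n$.
\end{proposition}

The proof is in the appendix. When $Y$ has interior, the equivalences in Theorem \ref{thm:main} therefore hold for all tame data satisfying (S) for which $\bar s$ is $C^2$ near $X\times Y$ with mixed Hessian of constant rank. By (T3), they also hold whenever $Y$ has interior and $n_y>n$, since (a)--(e) then fail.

\begin{remark}
If $n_y=n$, (TzSS) is close to necessary. Consider a violation with distinct interior sellers, and suppose that near both pairs $(x,y_i)$ the function $\bar s$ is $C^2$ with invertible mixed Hessian. By the inverse function theorem, an open set of pairs $(x,p)$ extend to ties with $H$ large, so the test fails in its first round. This is the situation of \cite[Theorem 1.1]{MR}.
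\end{remark}

\subsection{Other notions of purity}

As in \cite{Pass}, a matching is \emph{buyer-seller pure}, or \emph{buyer-good pure}, if its projection to $X\times Y$, or to $X\times Z$, is concentrated on a graph over $X$. Our method characterizes these properties too. It also gives an exact counterpart, in our class, of the $m$-twist condition of \cite{Mo}.

\begin{theorem}\label{thm:variants}
In Definitions \ref{def:tie} and \ref{def:split}, replace the two distinct options by
\begin{enumerate}
\item two options with different sellers,
\item two options with different goods, or
\item $m+1$ distinct options, where $m\geq1$.
\end{enumerate}
Then Theorems \ref{thm:suff} and \ref{thm:main} hold with (f) and the other uniqueness assertions deleted, and with ``pure'' replaced by ``buyer-seller pure'', ``buyer-good pure'' or ``concentrated on $m$ graphs over $X$'', respectively.
\end{theorem}

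The proofs in the appendix are written to cover these cases.

\section{Examples}

We first give a hedonic model which violates (TzSS) but is transversally twisted. We then classify two families completely, and finally show what happens without regularity.

\subsection{A transversally twisted hedonic surplus}

\begin{example}
Let $n_y<n=n_z$, let $Z$ be a large ball, and let
$$s(x,y,z)=x\cdot z-\frac{|z-a(y)|^2}{2b(y)}.$$
Here $a(y)$ is the seller's preferred design and $b(y)>0$ measures his flexibility. Suppose $(a,b)$ is $C^2$ near $Y$ and injective, and that $y\mapsto a(y)+b(y)x$ is an immersion for each $x\in X$. Then $s$ is transversally twisted.
\end{example}

\begin{proof}
The efficient good is $a(y)+b(y)x$, and $\bar s=a(y)\cdot x+b(y)|x|^2/2$. A violation consists of two sellers who would supply the same good to the same buyer. By injectivity, $b(y_0)\neq b(y_1)$. Thus $B=(b(y_1)-b(y_0))I$ is definite, while $P_0,P_1\neq\{0\}$. Corollary \ref{cor:pointwise} applies.
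\end{proof}

For instance, take $Y=[-2,2]$, $a(y)=(y^2,y^3-y)$, $b(y)=3+y$, and let $X$ be a small disc about $0$. The curve $a$ crosses itself transversally at $y=\pm1$, and the crossing persists for $a+bx$. So (TzSS) fails at every buyer, although the conclusion of Theorem \ref{thm:suff} holds.

\subsection{Two complete classifications}

\begin{example}
Let $s=x^TAy+x^TBz+y^TCz+\frac12z^TQz$, with $Q$ symmetric and negative definite. Let the domains be tame, let $Y$ have interior, and suppose that efficient goods are interior to $Z$. Then (b) holds if and only if $A-BQ^{-1}C^T$ has rank $n_y$.
\end{example}

\begin{proof}
The efficient good is unique, and $D_x\bar s$ is affine in $y$ with this matrix as its linear part. If the matrix is injective, (TzSS) holds, as in \cite[Example 6.6]{Pass}. Otherwise Proposition \ref{prop:rank} applies.
\end{proof}

In the remaining examples $Z$ is a single point, which we suppress.

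\begin{example}\label{ex:poly}
Let $X$ be a closed ball in $\{x\in\R^3:x_2>0\}$. Let $Y=I_1\times I_2$ be a rectangle, with $x_1\pm\sqrt{x_2}\in I_1$ for all $x\in X$. For a polynomial $q$ and a constant $\kappa\neq0$, set
$$s(x,y)=\kappa(t^2-x_2)^2+x_3y_2+\int_0^tq(\tau^2,y_2)\,d\tau,\qquad t=x_1-y_1.$$
Then (TzSS) fails at every buyer. Each of (b) and (f) fails if and only if $\kappa<0$ and $q(\cdot,\eta)$ is constant for some $\eta\in I_2$.
\end{example}

\begin{proof}
We have
$$D_xs=\big(4\kappa t(t^2-x_2)+q(t^2,y_2),\ -2\kappa(t^2-x_2),\ y_2\big).$$
The violations are therefore the pairs of sellers with the same $y_2$ and with $t=\pm\sqrt{x_2}$. At these points $D^2_{xy}s$ has rank $2$ and $D_xs=(q(x_2,y_2),0,y_2)$. By Theorem \ref{thm:main} it suffices to look for analytic splits.

A split satisfies $\partial_2U=0$ and $\partial_1U=q(x_2,\partial_3U)$. As $U$ does not depend on $x_2$, the polynomial $q(\cdot,\eta)$ is constant for every value $\eta$ of $\partial_3U$. The second order condition in $x_2$ gives $\kappa<0$. Conversely, if $\kappa<0$ and $q(\cdot,\eta)\equiv q_0$, then $U=q_0x_1+\eta x_3$ and the sellers $(x_1\pm\sqrt{x_2},\eta)$ form a split.
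\end{proof}

Take $\kappa<0$ and $q(r,y_2)=(r-y_2)^2$, so that (b) holds. At violations with $y_2=x_2$, the matrices $D^2_{xx}s$ and $D^2_{xy}s$ are the same as for $q=0$, where these violations belong to splits. Hence \eqref{eq:three} holds there, and Corollary \ref{cor:pointwise} is inconclusive.

\subsection{Surpluses which are not regular}

Let $X=[0,1]^4$, and write $h_i=x_i-y_i$ for $i=1,2$. In both examples $Y=Y'\cup Y''\subset\R^2$, where
$$Y''=\{2\}\times[0,1],\qquad s=-(2+x_4h_2)h_2^2\quad\text{on }X\times Y''.$$
On $Y''$ the derivative $\partial_{x_4}s=-h_2^3$ determines the seller, and it vanishes only when $D_xs=0$.

\begin{example}
Let $Y'=[0,1]\times\{0\}$, with $s=h_1^4$ on $X\times Y'$. Then (b) holds and (a) fails.
\end{example}

\begin{proof}
The only violation at $x$ has sellers $(x_1,0)$ and $(2,x_2)$, and $(x,0,0)$ is a tie for every $x\in X^0$. Lemma \ref{lem:tangent}, with $U=0$, shows that (a) fails. On the other hand, if $(x_1,0)\in S_x$ and $(x_1',0)\in S_{x'}$, adding the stability inequalities gives $2(x_1-x_1')^4\leq0$. So the interior buyers at which $U$ is differentiable and $S_x$ is not a singleton lie in a hyperplane. This gives (b).
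\end{proof}

\begin{example}
Let $Y'=[0,1]^2$, with $s=-(h_2-h_1^2)^2+2^{-8}x_3h_1^9$ on $X\times Y'$. Then (d) holds and (b) fails.
\end{example}

\begin{proof}
On $Y'$ the derivatives in $x_3$ and $x_2$ determine the seller. The only violation at $x$ therefore has sellers $y'=(x_1,x_2)$ and $y''=(2,x_2)$, with gradient $0$. In a split $U$ would be constant, so $s(\cdot,y')$ would have a local maximum at $x$. Moving along $h_2=h_1^2$ with $h_1>0$ shows that it does not.

Let $C\subset[0,1]$ be the Cantor set of measure $1/2$ obtained by removing, at stage $k$, an open middle interval of length $4^{-k}$ from each remaining interval. For $t\in C$, let $g(t)$ be the sum of the squared lengths of the gaps to the left of $t$. Two points of $C$ at distance $d$ which are first separated at stage $k$ have $d\leq2^{1-k}$, so they enclose a gap of length at least $d^2/4$. For $x_2,y_2\in C$, the difference $\Delta=g(x_2)-g(y_2)$ thus satisfies
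$$\Delta\geq-h_2^2,\qquad\text{and}\qquad\Delta\geq h_2^4/16\quad\text{if }h_2>0.$$
On $Y''$ this gives $s\leq-h_2^2\leq\Delta$. On $Y'$, the quantity $(h_2-h_1^2)^2+\Delta$ is at least $h_1^4$ if $h_2\leq0$, at least $h_1^4/4$ if $0<h_2\leq h_1^2/2$, and at least $2^{-8}h_1^8$ otherwise. Again $s\leq\Delta$.

Let $\mu$ be uniform on $\{x\in X:x_2\in C\}$, and divide each buyer equally between $y'$ and $y''$. This impure matching attains equality in $s\leq g(x_2)-g(y_2)$, an inequality valid on the product of the supports of its marginals. It maximizes total surplus, and so it is stable.
\end{proof}

\section{Conclusion}

Violations of twist on $z$-trivial splitting sets cause impurity only when the gradient of a payoff can follow them over a set of buyers of positive measure. For tame, regular surpluses, a finite test determines whether this can happen. The same test determines whether equilibrium is always unique, provided sellers have fewer characteristics than buyers. Without regularity, passing the test remains sufficient. The last two examples show that an exact criterion in that case must involve both higher order terms and non-smooth payoffs, and we do not provide one.

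\begin{appendices}
\section{Proofs}

To cover Theorem \ref{thm:variants} at the same time, we call a tuple of options $(w_0,\dots,w_m)$ \emph{mixed} if it is of the kind required in Definition \ref{def:tie}, or in the variant under consideration. For ordinary purity, $m=1$ and mixed means $w_0\neq w_1$. In every case, each member of a mixed tuple differs from some other member.

\subsection{Proof of sufficiency: Theorem \ref{thm:suff}}

We use Alexandrov's theorem \cite[Theorem 14.25]{V}. If $U$ is locally semiconvex, then at almost every $x$ it has a second order Taylor expansion with a symmetric matrix $D^2U(x)$, and
$$DU(x')=DU(x)+D^2U(x)(x'-x)+o(|x'-x|)$$
as $x'\to x$ through points of differentiability.

\begin{lemma}\label{lem:tangent}
Let $U$ be locally semiconvex on an open subset of $\R^n$, and let $N\subset\R^n\times\R^n$ be a $C^1$ submanifold. For almost every $x$ with $(x,DU(x))\in N$, we have $\Lambda(D^2U(x))\subset T_{(x,DU(x))}N$.
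\end{lemma}

\begin{proof}
Let $x$ be a point of density of the set in question, belonging to the set, at which Alexandrov's expansion holds. Given $v\in\R^n$, there are points $x_k$ of the set and numbers $t_k\downarrow0$ with $(x_k-x)/t_k\to v$. The corresponding difference quotients of the points $(x_k,DU(x_k))\in N$ converge to $(v,D^2U(x)v)$, which is therefore tangent to $N$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:suff}]
Take payoffs as in \eqref{eq:payoff}. Then $U$ is Lipschitz, and so differentiable almost everywhere. Let $E$ be the set of $x\in X^0$ at which $U$ is differentiable and $S_x$ contains a mixed tuple.

Fix $x\in E$. Every $w\in S_x$ satisfies $D_xs(x,w)=DU(x)$, and hence belongs to a violation at $x$. By (S) and compactness of $S_x$, the functions $s(\cdot,w)$ have uniformly Lipschitz gradients on a ball about $x$, for all $w$ in a neighbourhood of $S_x$. That neighbourhood contains $S_{x'}$ for all $x'$ close to $x$. Thus $U$ is semiconvex near $x$. It follows that $U$ is locally semiconvex on an open set containing $E$.

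For $(y,z)\in S_x$ we have $\bar s(\cdot,y)\leq U+V(y)$, with equality at $x$. So $(x,DU(x),D^2U(x))$ is a tie for almost every $x\in E$. By Lemma \ref{lem:tangent}, for almost every $x\in E$ this tie leaves none of the countably many given submanifolds. Hence $E$ is null.

For $\mu$ almost every $x$, therefore, $S_x$ contains no mixed tuple. This is the asserted form of purity. In the ordinary case $S_x$ is a singleton almost everywhere. As the same payoffs serve for all stable matchings, uniqueness follows as well.
\end{proof}

\subsection{An integration lemma}

\begin{lemma}\label{lem:integrate}
Let $N\subset\R^n\times\R^n$ be a nonempty analytic submanifold, with points $\xi=(x,p)$. For each $\alpha$ in a finite set, let $y_\alpha$ be an analytic map from $N$ to a Euclidean space. Let $c_\alpha$ be a $C^2$ function defined near the points $(x,y_\alpha(\xi))$, with $D^2_{xy}c_\alpha$ injective, and put $C_\alpha(\xi)=D^2_{xx}c_\alpha(x,y_\alpha(\xi))$. Suppose that for each $\xi\in N$:
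\begin{enumerate}
\item $D_xc_\alpha(x,y_\alpha(\xi))=p$ for all $\alpha$;
\item some symmetric $H$ satisfies $\Lambda(H)\subset T_\xi N$ and $H\geq C_\alpha(\xi)$ for all $\alpha$.
\end{enumerate}
Then there is an analytic function $U$ on a ball $\Omega$ such that the graph of $DU$ lies in $N$ and, with $F_\alpha(x)=y_\alpha(x,DU(x))$,
\begin{equation}\label{eq:min}
U(x')-c_\alpha(x',F_\alpha(x))\geq U(x)-c_\alpha(x,F_\alpha(x))
\end{equation}
for all $x,x'\in\Omega$ and all $\alpha$.
\end{lemma}

\begin{proof}
Let $\omega$ be the standard symplectic form on $\R^n\times\R^n$, and let $K_\xi$ be the $\omega$-orthogonal complement of $T_\xi N$. For symmetric $H'$, the plane $\Lambda(H')$ is its own complement. Therefore
\begin{equation}\label{eq:dual}
\Lambda(H')\subset T_\xi N\iff K_\xi\subset\Lambda(H').
\end{equation}
By the second hypothesis, $K_\xi\subset T_\xi N$ for every $\xi$; that is, $N$ is coisotropic.

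\emph{Step 1: choice of a point and a Hessian.} Put
$$W_\alpha(\xi)=\{v\in\R^n:(v,C_\alpha(\xi)v)\in K_\xi\}.$$
Since $K_\xi$ and $C_\alpha(\xi)$ are continuous, $\dim W_\alpha$ is upper semicontinuous. Choose $\bar\xi=(\bar x,\bar p)$ to minimize $\sum_\alpha\dim W_\alpha$. Then each $\dim W_\alpha$ is constant near $\bar\xi$; call its value $n-r_\alpha$.

Let $H$ be given by the second hypothesis at $\bar\xi$. By \eqref{eq:dual}, $K_{\bar\xi}=\{(v,Hv):v\in P\}$ for some subspace $P\subset\R^n$. Let $\Pi$ be the orthogonal projection onto $P^\perp$, and set $\bar H=H+\Pi$. Then $\bar H=H$ on $P$, so $\Lambda(\bar H)\subset T_{\bar\xi}N$. Moreover
$$\bar H-C_\alpha(\bar\xi)=(H-C_\alpha(\bar\xi))+\Pi$$
is a sum of two positive semidefinite matrices. Its kernel is $\{v\in P:Hv=C_\alpha(\bar\xi)v\}=W_\alpha(\bar\xi)$, so it has exactly $r_\alpha$ positive eigenvalues.

\emph{Step 2: construction of $U$.} The closed form $\omega|_N$ has kernel $K$, of constant dimension, so $K$ is integrable. Near $\bar\xi$, its leaves are the fibres of an analytic submersion $\pi$ onto a symplectic manifold whose form pulls back to $\omega|_N$. The space $d\pi(\Lambda(\bar H))$ is Lagrangian. In analytic Darboux coordinates, take the affine Lagrangian submanifold through $\pi(\bar\xi)$ with this tangent space. Its preimage under $\pi$ is an analytic Lagrangian submanifold of $\R^n\times\R^n$. It lies in $N$ and has tangent space $\Lambda(\bar H)$ at $\bar\xi$. Locally it is therefore the graph of $DU$ for an analytic $U$, with $DU(\bar x)=\bar p$ and $D^2U(\bar x)=\bar H$.

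\emph{Step 3: the inequalities persist.} For $x$ near $\bar x$, write $\xi=(x,DU(x))$ and $A_\alpha(x)=D^2U(x)-C_\alpha(\xi)$. The graph of $DU$ lies in $N$, so \eqref{eq:dual} gives $K_\xi\subset\Lambda(D^2U(x))$. Hence $A_\alpha(x)$ vanishes on $W_\alpha(\xi)$, a space of dimension $n-r_\alpha$. By continuity, $A_\alpha(x)$ also has at least $r_\alpha$ positive eigenvalues. It is thus positive semidefinite of rank $r_\alpha$.

Differentiating $DU(x)=D_xc_\alpha(x,F_\alpha(x))$ gives $A_\alpha=D^2_{xy}c_\alpha\,DF_\alpha$. By injectivity, $\ker DF_\alpha=\ker A_\alpha$. In particular, $F_\alpha$ has constant rank $r_\alpha$.

\emph{Step 4: proof of \eqref{eq:min}.} Fix $\alpha$. By the constant rank theorem, there are coordinates $(a,b)\in\R^{r_\alpha}\times\R^{n-r_\alpha}$ centred at $\bar x$ in which $F_\alpha$ depends only on $a$. Put
$$\Phi(a,b;a')=U(a,b)-c_\alpha((a,b),F_\alpha(a')).$$
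The gradient of $\Phi$ in $(a,b)$ vanishes whenever $a=a'$. In particular, $\Phi(a',b;a')$ does not depend on $b$. At the origin, the Hessian in $(a,b)$ is the quadratic form $A_\alpha(\bar x)$, whose kernel consists exactly of the $b$ directions. So $D^2_{aa}\Phi>0$ for $a,b,a'$ in small balls. Convexity in $a$ now yields
$$\Phi(a,b;a')\geq\Phi(a',b;a')=\Phi(a',b';a'),$$
which is \eqref{eq:min}. (If $r_\alpha=0$, only the equality is needed.) Finally, choose a ball $\Omega$ about $\bar x$ which is small enough for every $\alpha$.
\end{proof}

\subsection{Proof of the exact criterion: Theorem \ref{thm:main}}

\begin{proof}
\emph{(e)$\Rightarrow$(a).} Suppose the test stops at $M_J$, with $\dim M_J<n$. Take as the family the manifolds $M_j^{\rm reg}$ for $j<J$, together with finitely many submanifolds whose union is $M_J$. Given a tie $(x,p,H)$, let $j$ be the last index with $(x,p)\in M_j$. If $j<J$, then $(x,p)\in M_j^{\rm reg}\setminus M_j^+$, so the tie leaves $M_j^{\rm reg}$. If $j=J$, it leaves a submanifold of $M_J$, because $\Lambda(H)$ has dimension $n$.

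\emph{(a)$\Rightarrow$(b)} is Theorem \ref{thm:suff}, and (b) clearly implies (c) and (f).

\emph{(c)$\Rightarrow$(d).} Suppose there is a split. After shrinking $\Omega$, we may assume that it is defined on the closed ball. Put
$$V(y)=\max_{x\in\overline\Omega}\,[\bar s(x,y)-U(x)],\qquad U^*(x)=\max_{y\in Y}\,[\bar s(x,y)-V(y)].$$
Then $U^*+V\geq s$ everywhere, and $U^*\leq U$ on $\Omega$. For $x\in\Omega$, the definition of a split gives $V(F_i(x))=s(x,w_i(x))-U(x)$. Hence $U^*=U$ on $\Omega$, and each $(x,w_i(x))$ gives equality in $U^*+V\geq s$.

Let $\mu$ be uniform on $X$. Divide each buyer in $\Omega$ equally among the options $w_i(x)$, and give every other buyer a maximizer of $s(x,y,z)-V(y)$, chosen in a Borel way. Let $\nu$ be the resulting distribution of sellers. This matching is stable, and it is not pure in the relevant sense.

\emph{(d)$\Rightarrow$(e).} Suppose the test fails at $M=M_j$. By (T2), there are tame maps $H$ and $(y_i,z_i)$, $0\leq i\leq m$, on $M^+$ with the following properties at each $\xi=(x,p)$: the plane $\Lambda(H(\xi))$ lies in $T_\xi M$, the options $(y_i(\xi),z_i(\xi))$ form a mixed tuple, and $(x,p,H(\xi))$ supports each of them. By (T3), these maps are analytic on some analytic submanifold $N\subset M^+$ of dimension $\dim M$. As $N$ is open in $M^{\rm reg}$, we have $T_\xi N=T_\xi M$.

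Each pair $(x,y_i(\xi))$ occurs in a violation. By regularity, we may shrink $N$ so that $\bar s=\max_k c_{ik}$ on a neighbourhood in $X\times Y$ of $\{(x,y_i(\xi)):\xi\in N\}$. Here the $c_{ik}$ are finitely many $C^2$ functions with injective mixed Hessians. Call $(i,k)$ \emph{active} at $\xi$ if $c_{ik}=\bar s$ at $(x,y_i(\xi))$. Inactivity is an open condition. Restricting $N$ to a neighbourhood of a point with the fewest active indices, we may therefore assume that the active set is constant.

For active $(i,k)$, we have $c_{ik}(\cdot,y_i(\xi))\leq\bar s(\cdot,y_i(\xi))$ near $x$, with equality at $x$. So \eqref{eq:support} gives
$$D_xc_{ik}(x,y_i(\xi))=p,\qquad D^2_{xx}c_{ik}(x,y_i(\xi))\leq H(\xi).$$
Apply Lemma \ref{lem:integrate} to the active indices, and put $(F_i,G_i)(x)=(y_i,z_i)(x,DU(x))$. If $\Omega$ is small, the inactive functions remain below $\bar s$ at $(x',F_i(x))$ for all $x,x'\in\Omega$. Taking the minimum of \eqref{eq:min} over the active $k$, we obtain
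$$U(x')-\bar s(x',F_i(x))\geq U(x)-\bar s(x,F_i(x)).$$
This is an analytic split.

\emph{(f)$\Rightarrow$(d), when $n_y<n$.} Suppose there is a split, with $m=1$. On a smaller ball, $F_0$ and $F_1$ have constant ranks less than $n$, and there are nowhere vanishing analytic vector fields $e_i$ with $DF_i\,e_i=0$. Define $L_i\varphi=\operatorname{div}(\varphi e_i)$. Integration by parts gives
\begin{equation}\label{eq:push}
\int\psi(F_i(x))\,L_i\varphi(x)\,dx=0
\end{equation}
for all smooth $\psi$ and all test functions $\varphi$ on this ball.

We claim that $L_0$ and $L_1$ have a nonzero common right multiple. Let $\mathcal K$ be the field of quotients of analytic functions on the ball. The operators $\sum_{|\beta|\leq k}\partial^\beta\circ a_\beta$, with $a_\beta\in\mathcal K$, form a right $\mathcal K$-vector space $\mathcal D_k$ of dimension $\binom{n+k}{n}$. The map
$$\mathcal D_n\times\mathcal D_n\to\mathcal D_{n+1},\qquad(Q_0,Q_1)\mapsto L_0Q_0-L_1Q_1,$$
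is right linear, and $2\binom{2n}{n}>\binom{2n+1}{n}$. Hence $L_0Q_0=L_1Q_1$ for some $(Q_0,Q_1)\neq(0,0)$. This operator is nonzero, because principal symbols multiply.

Choose a test function $\varphi$, supported away from the poles of the coefficients, for which $g=L_0Q_0\varphi=L_1Q_1\varphi$ is not identically zero. By \eqref{eq:push}, both $F_0$ and $F_1$ push $g\,dx$ forward to zero. In the matching constructed for (c)$\Rightarrow$(d), replace the weights $\frac12,\frac12$ by $\frac12+\epsilon g$ and $\frac12-\epsilon g$. For small $\epsilon\neq0$ this is a different matching with the same marginals, and it is stable with the same payoffs. So (f) fails.
\end{proof}

\subsection{Proof that deficient rank forces a split: Proposition \ref{prop:rank}}

\begin{proof}
By (T2) and (T3), we may shrink the open set so that $\bar s$ and some selection $\bar z(x,y)$ of efficient goods are analytic on it, and so that $D^2_{xy}\bar s$ has constant rank $r<n_y$. Shrinking again, we may assume two more things. First, $D^2_{xy}\bar s$ is injective on a fixed subspace $E\subset\R^{n_y}$ of dimension $r$. Second, $\Theta(x,y)=(x,D_x\bar s(x,y))$ is a submersion onto an analytic submanifold $N$ of dimension $n+r$.

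The fibres of $\Theta$ have positive dimension. Choose distinct points $(\bar x,\bar y_0)$ and $(\bar x,\bar y_1)$ in one of them. The restriction of $\Theta$ to $\R^n\times(\bar y_i+E)$ is a local diffeomorphism onto $N$ at $(\bar x,\bar y_i)$. On a smaller $N$, the two inverses define analytic maps $y_0,y_1$ which differ everywhere. Let $c_i$ be the restriction of $\bar s$ to $\R^n\times(\bar y_i+E)$.

The first hypothesis of Lemma \ref{lem:integrate} holds by construction. For the second, note that $\Lambda(C_i(\xi))=d\Theta(\R^n\times\{0\})\subset T_\xi N$. By \eqref{eq:dual}, $C_0$ and $C_1$ agree on the projection $P$ of $K_\xi$ to the first factor. Let $\Pi$ be the orthogonal projection onto $P^\perp$. Then $H=C_0+\|C_1-C_0\|\Pi$ satisfies $H\geq C_0$, $H\geq C_1$ and $\Lambda(H)\subset T_\xi N$. The lemma provides $U$, $F_0$ and $F_1$, and the goods $G_i(x)=\bar z(x,F_i(x))$ complete a split.

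The last assertion follows from the implications in Theorem \ref{thm:main} which do not use regularity.
\end{proof}
\end{appendices}

\end{document}
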